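# GASP: Removing Hessian Outliers in Convex Optimization Without Storing Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid optimizers cancel the $k$ largest Hessian eigenvalues by computing and storing $k$ eigenvectors. We show that convex objectives do not require this, however the eigenvectors vary from point to point. Our method, GASP, takes a proximal step in a random Gaussian subspace and passes the gradient at the landing point to a momentum scheme. We derive the exact law of the landing point and deduce a sharp inequality, valid for every convex $C^2$ function, whose extremal cases are quadratics.

Let $f$ be convex, $C^2$ and $L$-smooth on $\mathbb R^n$, with a minimizer of norm at most $R$. Suppose that at every point the Hessian eigenvalues after the $k$-th sum to at most $\tau$. Then GASP reaches accuracy $\varepsilon$ with $\tilde O(k+\sqrt{k\tau R^2/\varepsilon})$ expected first-order queries, storing $O(1)$ vectors and $\tilde O(k^2)$ further bits. The query bound depends on $L$ and $n$ only through logarithms. Whenever it improves on Nesterov's rate, it matches up to logarithms a high-dimensional lower bound for deterministic methods with unlimited memory and exact Hessians. If instead each of those eigenvalues is at most $M$, then $O(m)$ vectors and $\tilde O(k^2)$ further bits give $\tilde O(k+k\sqrt{k/m}\sqrt{MR^2/\varepsilon})$ queries, for any $1\le m\le k$. We count queries and the bits kept between them, not arithmetic.

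## 1 Introduction

We study the problem $\min_x f(x)$ for a convex function $f:\mathbb R^n\to\mathbb R$ whose Hessian has a few large eigenvalues and many small ones. Gradient methods keep only a few vectors, but their rate is set by the largest eigenvalue. Hybrid methods such as FOSI (Sivan et al., 2024) try to remove this dependence. They estimate the top $k$ eigenvectors, take a Newton step in their span, and leave the complement to a first-order method. On a quadratic, this replaces $\lambda_1$ by $\lambda_{k+1}$.

Two obstacles limit this approach. The first is memory: the eigenvectors occupy $k$ times as much space as the parameters. The second is that the top eigenspace of a non-quadratic function moves, so the subspace found at the start of a step may be wrong at its end. Existing guarantees control this motion through a regularity constant of the Hessian, and depend polynomially on that constant (Liu et al., 2023; Doikov et al., 2024).

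**Our Contributions.** We remove both obstacles with GASP (**GA**ussian **S**ubspace **P**rox). Like FOSI, it combines an accurate solver in a subspace with a cheap optimizer in the full space. Its subspace, however, is random and independent of $f$. We prove the following.

- **A sharp subspace inequality (Theorem 1).** Let $f$ be convex and $C^2$, with $\operatorname{tr}[H(H+\beta I)^{-1}]\le d$ for every Hessian $H$ of $f$. With probability $3/4$, a proximal step in a Gaussian subspace of dimension about $2d$ gives the certificate that a gradient step gives on an $O(\beta)$-smooth function. No bound on $\lambda_1$ or on the variation of the Hessian is needed.
- **Outlier removal with a constant number of vectors (Theorem 4).** Under the global spectral bounds in the abstract, and with a noiseless oracle, GASP uses $O(1)$ vectors and $\tilde O(k^2)$ further bits. Its query complexity is logarithmic in the size of the outliers and in the dimension.
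- **A benchmark (Proposition 5).** Under the bound on the tail sum, the better of GASP and Nesterov's method matches, up to logarithms, the best that any deterministic method can achieve in high dimension with unlimited memory.

## 2 Background and Notation

Throughout, $f:\mathbb R^n\to\mathbb R$ is convex and $C^2$. Its Hessian eigenvalues are $\lambda_1(x)\ge\lambda_2(x)\ge\dots$, with $\lambda_j=0$ for $j>n$. Its *effective dimension* at scale $\beta>0$ is

$$d_f(\beta)=\sup_{x\in\mathbb R^n}\ \sum_j\frac{\lambda_j(x)}{\lambda_j(x)+\beta}.$$

All our assumptions concern eigenvalues at individual points, and none concerns eigenvectors. For example, a soft maximum of $k$ convex $M$-smooth functions has $\lambda_{k+1}(x)\le M$. Its outliers come from differences of the $k$ gradients, which change with $x$.

**Queries and memory.** A query at $x$ returns $f(x)$ and $\nabla f(x)$. We use the memory model of Woodworth and Srebro (2019), in the randomized form of Blanchard (2024). An algorithm has $S$ bits of memory if its state between queries is an $S$-bit string. It may toss fresh coins, and the computation of the next state and the next query is unrestricted. The parameters of the function class are known to it.

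**Notations and definitions.** In complexity statements, $\nabla^2f\preceq LI$, a minimizer $x^*$ has $\|x^*\|\le R$, and the goal is a point with $f(x)-f(x^*)\le\varepsilon$. We put

$$b=\lceil\log_2(2+nLR^2/\varepsilon)\rceil .$$

A stored *vector* means $O(nb)$ bits, and $\tilde O,\tilde\Omega$ hide powers of $b$. Constants in $O(\cdot)$ are absolute. A Gaussian matrix has independent $N(0,1)$ entries, and $|S^{s-1}|$ is the area of the unit sphere in $\mathbb R^s$.

## 3 Gaussian Subspace Proximal Optimization

We first define the subspace step (§3.1) and the optimizer (§3.2). We then analyze the step (§3.3), show how to compute it (§3.4), state the convergence theorem (§3.5), and discuss precision and overhead (§3.6).

### 3.1 The Subspace Step

Fix a scale $\beta>0$ and a dimension $s$, and put $\mu=s\beta$. Given a point $y$, draw a Gaussian matrix $G\in\mathbb R^{n\times s}$ and set

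$$c=\operatorname*{argmin}_{c'\in\mathbb R^s}\Big\{f(y+Gc')+\frac\mu2\|c'\|^2\Big\},\qquad x=y+Gc,\qquad g=\nabla f(x). \tag{1}$$

We call $x$ the *landing point*. Optimality gives $G^Tg=-\mu c$, and hence

$$\langle g,y-x\rangle=\mu\|c\|^2=\|G^Tg\|^2/\mu . \tag{2}$$

We *accept* the step if

$$\langle g,y-x\rangle\ \ge\ \frac{\|g\|^2}{32\beta}+\frac\mu2\|c\|^2. \tag{3}$$

By (2), this is equivalent to $\|g\|^2\le16\beta\langle g,y-x\rangle$. For an accepted step, convexity gives

$$f(u)\ \ge\ f(x)+\langle g,u-y\rangle+\frac{\|g\|^2}{32\beta}+\frac\mu2\|c\|^2\qquad\text{for all }u. \tag{4}$$

Without its last term, (4) is the inequality satisfied by a gradient step on a $16\beta$-smooth convex function.

### 3.2 The GASP Optimizer

Given $d\ge d_f(\beta)$, let $s=2\lceil d\rceil+4$ and $T=\lceil8R\sqrt{\beta/\varepsilon}\,\rceil$. Put $a_t=t/(32\beta)$, $A_t=t(t+1)/(64\beta)$ and $x_0=z_0=0$. For $t=1,\dots,T$:

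1. Set $y_t=(A_{t-1}x_{t-1}+a_tz_{t-1})/A_t$.
2. Draw $G$. If $\|G\|^2>9(n+s)$, draw again.
3. Compute $(c,x,g)$ from (1) at $y=y_t$.
4. If (3) fails, return to step 2.
5. Set $x_t=x$, and let $z_t$ be the projection of $z_{t-1}-a_tg$ onto the ball of radius $R$.

The output is $x_T$. Steps 1 and 5 are the standard accelerated proximal scheme (Güler, 1992; Monteiro and Svaiter, 2013; Nesterov, 2013). The main task is to show that step 4 usually accepts.

### 3.3 Subspace Analysis

**Theorem 1.** *Let $f$ be convex and $C^2$, with $\nabla f(y)\ne0$ and $d_f(\beta)\le d$. For every integer $s>d+2$, the step (1) satisfies*

$$\mathbb E\,\frac{\|g\|^2}{\langle g,y-x\rangle}\ \le\ \beta\,\frac{s(s-1)}{(s-d-1)(s-d-2)}. \tag{5}$$

*For every integer $1\le d<n$, convex quadratics with $d_f(\beta)\le d$ approach equality.*

By (2), the theorem says that $g$ is not much closer to being orthogonal to the subspace than a fixed vector would be. For a quadratic, this is a question about one fixed matrix. In general, both $g$ and the Hessian are evaluated at a point that depends on $G$, so sketching bounds for a fixed matrix do not apply.

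We handle the dependence by computing the law of the landing point. Translate so that $y=0$, and let $\Omega=\{\xi:\langle\xi,\nabla f(0)\rangle<0\}$. For $\xi\in\Omega$, define

$$r(\xi)=\operatorname*{argmin}_{r\in\mathbb R}\Big\{f(r\xi)+\frac\mu2r^2\Big\},\qquad g(\xi)=\nabla f(r(\xi)\xi),\qquad \kappa(\xi)=\frac{\mu\,r(\xi)}{\|g(\xi)\|}.$$

With $H=\nabla^2f(r(\xi)\xi)$, let $B(\xi)$ be the compression of $\widehat H/\mu$ to $g(\xi)^\perp$, where

$$\widehat H=H-\frac{H\xi\xi^TH}{\mu+\xi^TH\xi}.$$

Finally, let $D_p(B)=\mathbb E\det(I_p+Z^TBZ)$ for a Gaussian $Z\in\mathbb R^{(n-1)\times p}$, with $D_0=1$.

**Lemma 2.** *Fix any $\mu>0$ and $s\ge1$ in (1), with $y=0$ and $\nabla f(0)\neq0$. Then $c\ne0$ almost surely. The vector $\xi=Gc/\|c\|$ lies in $\Omega$ and satisfies $r(\xi)=\|c\|$. Its density on $\Omega$, with respect to standard Gaussian measure, is*

$$p_s(\xi)=|S^{s-1}|\left(\frac{\kappa(\xi)}{\sqrt{2\pi}}\right)^{s-1}D_{s-1}\big(B(\xi)\big). \tag{6}$$

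The proof, in Appendix A.1, is a change of variables of Kac–Rice type. For fixed $\mu$, the functions $\kappa$ and $B$ do not depend on $s$. Theorem 1 follows by comparing $p_s$ with $p_{s-2}$ (Appendix A.2). Large outliers inflate both determinants, but cancel in their ratio.

### 3.4 Solving the Subspace Problem

After division by $\mu$, the objective in (1) is 1-strongly convex. We minimize it by repeating the following procedure.

**Lemma 3.** *Let $F:\mathbb R^s\to\mathbb R$ be $C^2$, with $I\preceq\nabla^2F\preceq KI$ and $K\ge2$. Suppose that every Hessian has at most $k$ eigenvalues above $15$, where $k\ge1$. Let $c_0$ and $\Delta>0$ satisfy $F(c_0)-\min F\le\Delta$.*

*There is a deterministic procedure that makes $O(k\log K)$ queries within distance $\sqrt\Delta$ of $c_0$, keeps only their answers, and returns a point with gap at most $(1-10^{-4})\Delta$. It tolerates errors of $10^{-6}\Delta$ in values and $10^{-6}\sqrt\Delta$ in gradients.*

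The procedure is the center-of-gravity method with a Gaussian measure in place of volume (Appendix A.3). Its query count does not depend on $s$.

### 3.5 Convergence

**Theorem 4.** *Let $f:\mathbb R^n\to\mathbb R$ be convex and $C^2$, with $\nabla^2f\preceq LI$ and a minimizer of norm at most $R$. Let $d\ge1$ and $1\le m\le k\le n$. In each case below, a finite-precision version of GASP terminates almost surely and returns an $\varepsilon$-optimal point.*

*(a) If $d_f(\beta)\le d$, it uses $O(nb+d^2b^2)$ bits, and its expected number of queries is*

$$O\Big(d\,b^2\big(1+\sqrt{\beta R^2/\varepsilon}\big)\Big).$$

*(b) If $\sum_{j>k}\lambda_j(x)\le\tau$ for all $x$, it uses $O(nb+k^2b^2)$ bits, and its expected number of queries is*

$$O\Big(b^2\big(k+\sqrt{k\tau R^2/\varepsilon}\big)\Big).$$

*(c) If $\lambda_{k+1}(x)\le M$ for all $x$, it uses $O(mnb+k^2b^2)$ bits, and its expected number of queries is*

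$$O\Big(k\,b^2\big(1+\sqrt{kb/m}\,\sqrt{MR^2/\varepsilon}\big)\Big).$$

The proof is in Appendix A.4. In case (c), the tail sum can be as large as $nM$, so (b) would give a bound polynomial in $n$. We use instead a subspace of dimension about $k+mn/(kb)$. The restricted function still has only $k$ outliers, so Lemma 3 keeps $O(kb)$ gradients. Each is short enough that together they fit in the stated memory.

### 3.6 Error and Overhead

**Precision.** All stored numbers have $O(b)$ bits. The test (3) is applied to the computed quantities, so an unlucky subspace costs only a retry.

**Memory.** The matrix $G$ is never stored. It can be chosen from a fixed list of $2^{O(nb)}$ matrices that does not depend on $f$, and its index costs one vector. Theorem 4 includes this cost. The list comes from the argument of Newman (1991) and is not explicit.

**Runtime.** We give no bound on arithmetic. Queries and the output may lie far outside the ball of radius $R$, which is why the spectral assumptions are global.

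## 4 Evaluation

Our evaluation is theoretical. We compare GASP with deterministic methods that have unlimited memory and also receive the exact Hessian at each query. This class contains every deterministic hybrid method that uses exact eigenvectors.

**Proposition 5.** *Let $N\ge2$, $n\ge2N$ and $\Lambda,R>0$. For every such method making fewer than $N$ queries, there is a convex $C^2$ function with a minimizer of norm at most $R$, such that*

$$\operatorname{rank}\nabla^2f(x)\le N,\qquad \sum_{j>k}\lambda_j(x)\le\frac{\Lambda}{k+1},\qquad \lambda_{k+1}(x)\le\frac{4\Lambda}{(k+1)^2}$$

*for all $x$ and all $k\ge0$, and the method's error is at least $\Lambda R^2/\big(216N^2(3+\ln N)\big)$.*

The proof is in Appendix B. Taking $k=0$ shows that the function is $\Lambda$-smooth. Apply the proposition with $\Lambda=\min\{L,k\tau\}$, with $\Lambda=\min\{L,k^2M/4\}$, and with $\Lambda=L$ and $N\le k$. This gives the last row of Table 1.

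| | Tail sum at most $\tau$ | $\lambda_{k+1}\le M$ |
|---|---|---|
| GASP, $O(1)$ vectors | $k+\sqrt{k\tau R^2/\varepsilon}$ | $k+k^{3/2}\sqrt{MR^2/\varepsilon}$ |
| GASP, $O(m)$ vectors | same | $k+k\sqrt{k/m}\sqrt{MR^2/\varepsilon}$ |
| Deterministic lower bound, unlimited memory | $k+\sqrt{k\tau R^2/\varepsilon}$ | $k+k\sqrt{MR^2/\varepsilon}$ |

*Table 1: Queries in high dimension, up to logarithms. Every entry is to be capped at $\sqrt{LR^2/\varepsilon}$, which Nesterov's method attains. GASP also stores $\tilde O(k^2)$ bits.*

For example, suppose $\lambda_j(x)\le Lj^{-\alpha}$ for a fixed $\alpha>2$. Taking $k\approx(LR^2/\varepsilon)^{1/\alpha}$ gives $\tilde O((LR^2/\varepsilon)^{1/\alpha})$ queries, with $O(1)$ vectors and $\tilde O(k^2)$ further bits.

**Summary.** Under a bound on the tail sum, stored eigenvectors give a deterministic method at most a polylogarithmic advantage over the better of GASP and Nesterov's method. Under a bound on $\lambda_{k+1}$ alone, the advantage is at most $\tilde O(\sqrt k)$. GASP is randomized, and we do not claim that it is optimal among randomized methods.

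## 5 Related Work

Sivan et al. (2024) analyze FOSI's effect on the condition number through a local quadratic model. Doikov et al. (2024) prove global rates in terms of $\lambda_{k+1}$ for a related preconditioner. They store $k$ eigenvectors and pay an additional term in a Hessian Lipschitz or quasi-self-concordance constant. Liu et al. (2023) obtain spectrum-dependent bounds for quadratics, and extend them to other functions with polynomial dependence on the Hessian Lipschitz constant. Zhang and Sra (2025) exploit a small number of smooth pieces, and Gladin (2026) exploits low-dimensional structure in the observed gradients. These methods keep a bundle of cuts or a basis. We know of no earlier method that attains the bounds of Theorem 4 with a constant number of vectors.

For quadratics, it is well understood that a sketch of size comparable to the effective dimension captures the outliers (Frangella et al., 2023; Dereziński and Rebrova, 2024). The work closest to Theorem 1 is that of Zhang et al. (2013) and Lacotte and Pilanci (2022). They solve a regularized problem in a random subspace and then use the full gradient at its solution, as (1) does. Their objectives have the form $\phi(Ax)$, and their bounds depend on the spectrum of the fixed matrix $A$. Theorem 1 needs no such matrix.

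Our proofs draw on several known ideas. Lemma 2 is an instance of the Kac–Rice method (Azaïs and Wschebor, 2009), proved directly. The determinant ratios resemble those in volume sampling (Rodomanov and Kropotov, 2020; Mutný et al., 2020). There the determinant weight is imposed by the sampler, whereas here it arises from conditioning on the landing point. Lemma 3 adapts the center-of-gravity method (Levin, 1965). Proposition 5 uses the resisting oracle of Nemirovski and Yudin (1983), with a smoothing chosen to control the whole spectrum.

Lower bounds for limited memory concern general Lipschitz functions (Marsden et al., 2022; Menart et al., 2026) or feasibility problems (Blanchard, 2024). They do not conflict with Theorem 4, whose memory is quadratic when $k$ is of order $n$.

## 6 Discussion and Future Work

For convex objectives, the subspace in a hybrid optimizer need not approximate the top eigenspace. A random subspace suffices, provided that the function itself, with a proximal term, is minimized there.

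Several questions remain. We do not know whether the factor $\sqrt{k/m}$ in Theorem 4(c) is necessary. A practical version would need explicit, fast matrices in place of Gaussian ones. Noisy gradients and non-convex objectives, which motivate FOSI, are outside our analysis.

# Appendix

## A Gaussian Subspace Proximal Optimization

### A.1 The Law of the Landing Point (Lemma 2)

The function $r\mapsto f(r\xi)+\mu r^2/2$ is strongly convex, and its minimizer is positive exactly when $\xi\in\Omega$. On $\Omega$ we have

$$\langle g(\xi),\xi\rangle=-\mu r(\xi)<0, \tag{7}$$

so $g(\xi)\ne0$. By the implicit function theorem, $r$ and $g$ are $C^1$ on $\Omega$.

The minimizer in (1) is nonzero exactly when $G^T\nabla f(0)\ne0$, which holds almost surely. If $s=1$, then $\xi$ is whichever of $\pm G$ lies in $\Omega$, so $p_1=2$, as claimed. Assume $s\ge2$.

**Coordinates.** Locally on $S^{s-1}\times\Omega$, choose $C^1$ matrices $Q(\theta)$ and $P(\xi)$ whose columns are orthonormal bases of $\theta^\perp$ and $g(\xi)^\perp$. Partition $S^{s-1}\times\Omega$ into countably many Borel pieces, each inside the domain of one such choice. For $Z\in\mathbb R^{(n-1)\times(s-1)}$, define

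$$\Psi(\theta,\xi,Z)=\xi\theta^T+PZQ^T .$$

This is a bijection onto $\{G:G^T\nabla f(0)\ne0\}$. Indeed, if $G=\Psi(\theta,\xi,Z)$, then $G\theta=\xi$, and (7) gives $G^Tg(\xi)=-\mu r(\xi)\theta$. Thus $r(\xi)\theta$ is the unique minimizer in (1), so $G$ determines $\theta$, $\xi$ and $Z$.

Conversely, suppose that $G$ has minimizer $c\ne0$, and put $\theta=c/\|c\|$ and $\xi=G\theta$. Since $c$ is also optimal along its own line, $\xi\in\Omega$ and $r(\xi)=\|c\|$. Optimality gives $(GQ)^Tg(\xi)=0$, so $GQ=PZ$ for some $Z$.

**The Jacobian.** For a pair $(G,\theta)$ with $G\theta\in\Omega$, set

$$\xi=G\theta,\qquad Z=P^TGQ,\qquad w=Q^TG^Tg(\xi)/\|g(\xi)\| .$$

For fixed $\theta$, the map $G\mapsto(\xi,GQ)$ is a linear isometry. For fixed $(\theta,\xi)$, so is $GQ\mapsto(Z,w)$. Hence $(G,\theta)\mapsto(\theta,\xi,Z,w)$ is a local $C^1$ diffeomorphism with absolute Jacobian 1.

Compose its inverse with $(G,\theta)\mapsto(G,w)$. The resulting map $(\theta,\xi,Z,w)\mapsto(G,w)$ has absolute Jacobian $|\det\partial_\theta w|$, where the derivative is taken at fixed $G$. It leaves $w$ unchanged and reduces to $\Psi$ at $w=0$. So the absolute Jacobian of $\Psi$ is $|\det\partial_\theta w|$, evaluated where $w=0$.

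To compute it, let $F(c)=f(Gc)+\mu\|c\|^2/2$ and $V(\theta)=\nabla F(r(G\theta)\theta)$. By (7), $\theta^TV(\theta)=0$ identically, and $w=Q^TV/\|g\|$. At the point under consideration, $V=0$.

Put $K=\nabla^2F=G^THG+\mu I$ there, and vary $\theta$ in the direction $Qv$. Then

$$\dot V=K(\dot r\,\theta+rQv),\qquad \theta^T\dot V=0 .$$

Eliminating $\dot r$ gives

$$Q^T\dot V=r\Big(Q^TKQ-\frac{Q^TK\theta\,\theta^TKQ}{\theta^TK\theta}\Big)v=r\big(\mu I+(GQ)^T\widehat H(GQ)\big)v .$$

Here $GQ=PZ$ and $B=P^T\widehat HP/\mu$. Since $V=0$, the derivatives of $Q$ and $\|g\|$ do not contribute to $\dot w$. The absolute Jacobian of $\Psi$ is therefore

$$\kappa(\xi)^{s-1}\det(I+Z^TBZ).$$

**The density.** We have $\|G\|_F^2=\|\xi\|^2+\|Z\|_F^2$. So the Gaussian density of $G$ is $(2\pi)^{-(s-1)/2}$ times the product of the standard Gaussian densities of $\xi$ and $Z$. Change variables, and integrate first over $Z$ and then over $\theta$. The integral over $Z$ does not depend on the chosen bases, and the result is (6). ∎

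### A.2 The Subspace Inequality (Theorem 1)

**Determinant ratios.** Let $e_j(B)$ be the $j$-th elementary symmetric polynomial in the eigenvalues $\nu_i$ of $B$, and let $(p)_j=p(p-1)\cdots(p-j+1)$. A $j\times j$ Gaussian determinant has second moment $j!$. Expanding in principal minors and applying the Cauchy–Binet formula therefore gives

$$D_p(B)=\sum_{j\ge0}(p)_j\,e_j(B).$$

For $p\ge1$ we have $(p-1)_j=(p)_j(1-j/p)$. Hence $D_{p-1}/D_p=1-\mathbb E[J]/p$, where $J$ has weights proportional to $(p)_je_j(B)$.

The ratio $(p)_j/p^j$ is nonincreasing in $j$. By Chebyshev's association inequality, $\mathbb E[J]$ is at most the mean under the weights $p^je_j(B)$. That mean is $\sum_ip\nu_i/(1+p\nu_i)$.

Since $0\preceq\widehat H\preceq H$, interlacing gives $\nu_i\le\lambda_i(H)/(s\beta)$. For $p\le s$, it follows that $\mathbb E[J]\le d$. Thus

$$\frac{D_p(B)}{D_{p-1}(B)}\le\frac p{p-d}\qquad(d<p\le s). \tag{8}$$

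**Comparing dimensions.** Apply Lemma 2 in dimensions $s$ and $s-2$, with the same $\mu=s\beta$. Using $|S^{s-1}|=\frac{2\pi}{s-2}|S^{s-3}|$ and (8), we obtain

$$\frac{p_s}{\kappa^2}=\frac{p_{s-2}}{s-2}\cdot\frac{D_{s-1}}{D_{s-3}}\le p_{s-2}\,\frac{s-1}{(s-d-1)(s-d-2)} .$$

By (2), $\|g\|^2/\langle g,y-x\rangle=\mu/\kappa^2$. Since $p_{s-2}$ is a probability density, integration proves (5).

**Sharpness.** Take $y=0$ and $f(x)=x_{d+1}+\frac L2\sum_{i\le d}x_i^2$, so that $d_f(\beta)\le d$. Let $G_1$ consist of the first $d$ rows of $G$, and let $h^T$ be the next row. Solving (1) gives $g=(v,1,0,\dots,0)$, where

$$v=-\big(G_1G_1^T+(\mu/L)I\big)^{-1}G_1h .$$

As $L\to\infty$, the vector $-v$ tends to the least-squares coefficient of $h$ on $G_1^T$, and $G^Tg$ tends to the residual. In the limit, $\|G^Tg\|^2$ is $\chi^2_{s-d}$ and is independent of $v$. The inverse Wishart mean gives $\mathbb E\|v\|^2=d/(s-d-1)$. So the limit of $\mu\|g\|^2/\|G^Tg\|^2$ has expectation

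$$s\beta\Big(1+\frac d{s-d-1}\Big)\frac1{s-d-2},$$

which is the right side of (5). Fatou's lemma completes the proof. ∎

### A.3 The Subspace Solver (Lemma 3)

We use Grünbaum's inequality for log-concave measures (Lovász and Vempala, 2007): every half-space containing the centroid of a log-concave probability density has probability at least $1/e$.

**The procedure.** Translate so that $c_0=0$, write $F^*=\min F$, and set

$$\alpha=\frac1{3200},\qquad \rho=\alpha\sqrt{2\Delta},\qquad \omega=\lceil2k\ln(1+K)\rceil,\qquad N=50\omega,\qquad \sigma^2=\frac{\rho^2}{16\omega}.$$

Let $\pi=N(0,\sigma^2I)$ and $C_0=\mathbb R^s$. For $i=1,\dots,N$, query the centroid $q_i$ of $\pi$ restricted to $C_{i-1}$. With the reported gradient $\hat g_i$, set

$$C_i=C_{i-1}\cap\{q:\langle\hat g_i,q-q_i\rangle\le0\}.$$

Return the query with the smallest reported value. If some $\hat g_i=0$, return $q_i$ at once; strong convexity then gives the claim. Each query is a function of the earlier answers, so only the answers need be kept.

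Grünbaum's inequality gives $e^{-i}\le\pi(C_i)\le(1-1/e)^i$. In particular, $\pi(C_N)<e^{-20\omega}$. By Jensen's inequality, $e^{\langle v,q_i\rangle}\le e^{N+\sigma^2\|v\|^2/2}$ for every $v$. Hence $\|q_i\|\le\sigma\sqrt{2N}=2.5\rho\le\sqrt\Delta$.

**A comparison point.** Let $u$ minimize $F$ on the ball of radius $\rho$, and put $\Gamma=F^*+\Delta-F(u)$. The global minimizer has norm at most $\sqrt{2\Delta}$, so convexity gives $\Gamma\ge\alpha\Delta$. Either $\nabla F(u)=0$, or $\|u\|=\rho$ and $\nabla F(u)$ is a negative multiple of $u$. In both cases,

$$\rho\|\nabla F(u)\|\le F(0)-F(u)\le\Gamma. \tag{9}$$

**A large set of good points.** Let $W$ be the span of $u,\hat g_1,\dots,\hat g_N$, and let $\pi_W$ be the marginal of $\pi$ on $W$. Since $C_N$ is a cylinder over $W$, we have $\pi(C_N)=\pi_W(C_N\cap W)$. For $h\in W$, put

$$E(h)=F(u+h)-F(u)-\langle\nabla F(u),h\rangle\ge0 .$$

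Let $\eta=1/1600$. The map $h\mapsto h+\eta\nabla E(h)$ is the gradient of a strongly convex $C^2$ function on $W$, and so is a diffeomorphism of $W$. By interlacing, its Jacobian is at most

$$(1+K)^k(1+15\eta)^{N+1}\le e^\omega .$$

Convexity gives $\langle h,\nabla E(h)\rangle\ge E(h)$, so $\|h+\eta\nabla E(h)\|^2\ge\|h\|^2+2\eta E(h)$. Changing variables in the Gaussian integral yields

$$1\le e^\omega\int e^{-\eta E(h)/\sigma^2}\,d\pi_W(h).$$

It follows that the set $\{E\le2\omega\sigma^2/\eta\}$ has measure at least $e^{-\omega}-e^{-2\omega}$. Note that $2\omega\sigma^2/\eta=\alpha\Delta/8\le\Gamma/8$.

Remove from this set the points with $\langle\nabla F(u),h\rangle>\Gamma/2$, and those with $\|h\|>2\sigma\sqrt{N+1}$. By (9) and Gaussian concentration, each removal costs at most $e^{-2\omega}$. Since $\omega\ge2$, the remaining set $S$ satisfies $\pi_W(S)\ge e^{-\omega}-3e^{-2\omega}\ge e^{-2\omega}$.

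The Cauchy–Schwarz inequality, applied to the density of a shifted Gaussian, gives

$$\pi_W(u+S)\ge\pi_W(S)^2e^{-\|u\|^2/\sigma^2}\ge e^{-20\omega}>\pi_W(C_N\cap W).$$

**Conclusion.** Some $q\in u+S$ is therefore cut off: $\langle\hat g_i,q-q_i\rangle>0$ for some $i$. This point satisfies $\|q-q_i\|\le8\rho$ and

$$F(q)\le F(u)+5\Gamma/8\le F^*+(1-3\alpha/8)\Delta .$$

By convexity, $F(q_i)\le F(q)+8\rho\cdot10^{-6}\sqrt\Delta$. Selecting by reported values loses at most a further $2\cdot10^{-6}\Delta$. Since $3\alpha/8>1.17\cdot10^{-4}$, the claim follows. ∎

### A.4 Convergence and Memory (Theorem 4)

Rescale so that $R=\varepsilon=1$. If $L\le2$, the origin is a solution, so assume $L>2$.

**Parameters.** In case (a), we may assume $d\le n$ and $1\le\beta\le nL$. Indeed, $d_f$ is nonincreasing, and $d_f(nL)\le1$. Lemma 3 applies to the objective of (1), divided by $\mu$, with $s$ in place of $k$.

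Case (b) follows from (a) with $\beta=\max\{1,\tau/k\}$, because $d_f(\beta)\le k+\tau/\beta\le2k$.

In case (c), we may assume $M\le L$. Take

$$\beta=\max\{1,Mkb/m\},\qquad d=k+nM/\beta .$$

Then $d\ge d_f(\beta)$ and $s=O(k+mn/(kb))$. Also $\mu=s\beta\ge\max\{2nM,sM\}$. If $\|G\|^2\le9(n+s)$, every Hessian $H$ of $f$ satisfies

$$\lambda_{k+1}(I+G^THG/\mu)\le1+9(n+s)M/\mu\le15 .$$

So Lemma 3 applies with this $k$. In all cases, $\log K=O(b)$.

**Acceptance.** For $s=2\lceil d\rceil+4$, the right side of (5) is at most $4\beta$. By Markov's inequality, (3) holds with probability at least $3/4$. If $\nabla f(y)=0$, it holds trivially.

We also have $\Pr(\|G\|>\sqrt n+\sqrt s+v)\le e^{-v^2/2}$ (Davidson and Szarek, 2001). Taking $v=3$ shows that the norm test fails with probability below $0.1$. Thus one draw passes both tests with probability at least $0.65$.

**Progress in exact arithmetic.** Apply (4) with $u=(A_{t-1}x_{t-1}+a_tx^*)/A_t$, so that $A_t(u-y_t)=a_t(x^*-z_{t-1})$. Writing $f^*=f(x^*)$ and using convexity, we get

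$$A_t(f(x_t)-f^*)+a_t\langle g,x^*-z_{t-1}\rangle+\frac{A_t\|g\|^2}{32\beta}+\frac{A_t\mu}2\|c\|^2\le A_{t-1}(f(x_{t-1})-f^*).$$

Since projection is nonexpansive,

$$\tfrac12\|z_t-x^*\|^2\le\tfrac12\|z_{t-1}-x^*\|^2+a_t\langle g,x^*-z_{t-1}\rangle+\tfrac12a_t^2\|g\|^2 .$$

Let $\Phi_t=A_t(f(x_t)-f^*)+\frac12\|z_t-x^*\|^2$. Adding the two inequalities, and using $a_t^2/2\le A_t/(32\beta)$, gives

$$\Phi_t+\tfrac12A_t\mu\|c\|^2\le\Phi_{t-1},\qquad\Phi_0\le\tfrac12. \tag{10}$$

**Finite precision.** Call a quantity *moderate* if it is at most $2^{O(b)}$. We maintain by induction that

$$\|x_t\|\le1+25t\sqrt{n+s}. \tag{11}$$

Given (11) at time $t-1$, the norm of $y_t$ has a moderate bound that is uniform in $t\le T$. So does the initial gap of the normalized subspace problem, which is at most $L(\|y_t\|+1)^2/(2\mu)$. By strong convexity and Lemma 3, all queries, values and gradients in that iteration are uniformly moderate.

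We choose three tolerances $\delta_1\gg\delta_2\gg\delta_3$, in this order, each of the form $2^{-O(b)}$:

- The test (3) is relaxed by the additive slack $\delta_1$.
- Lemma 3 is repeated until its guarantee places $c$ within $\delta_2$ of the exact minimizer. This takes $O(b)$ rounds.
- Query points, oracle answers and stored numbers are rounded to a grid of spacing $\delta_3$.

Since $\nabla f$ is $L$-Lipschitz, each error changes the relevant quantities by at most a moderate multiple of its tolerance. We can therefore choose the tolerances so that three things hold.

1. For every accepted step, (10) holds with an additional $1/(2T)$ on the right.
2. Whenever the exact solution passes (3), the computed solution passes the relaxed test.
3. The error conditions of Lemma 3 hold in every round, and rounding its output adds at most $10^{-5}\Delta$ to the gap.

By the first property, $\Phi_t+\frac12A_t\mu\|c\|^2\le1$. Since $\Phi_t\ge0$ and $A_t\mu\ge s/32$, we get $\|c\|\le8$. Hence $\|Gc\|\le24\sqrt{n+s}$, which restores (11) with room for rounding. At the end,

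$$f(x_T)-f^*\le1/A_T\le64\beta/T^2\le1 .$$

**Storing the subspace.** One trial, consisting of steps 2–4 for a single matrix, is a deterministic function of $G$, the grid point $y_t$, and a table. The table lists the rounded oracle answers at all grid points of a ball of moderate radius. It has $2^{O(nb)}$ entries of $O(nb)$ bits each. So the number $\mathcal N$ of pairs consisting of a point and a table satisfies $\ln\mathcal N\le2^{O(nb)}$.

For every pair arising from a function in the class, a Gaussian $G$ is accepted with probability at least $0.65$. Draw $J=\lceil25\ln\mathcal N\rceil$ independent Gaussian matrices. By Hoeffding's inequality, the probability that fewer than half are accepted for a given pair is at most $e^{-0.045J}<1/\mathcal N$.

Hence some fixed list works for all pairs simultaneously. In each trial, GASP draws a uniform index into this list and stores it, using $O(nb)$ bits. By enlarging $J$, we may take it to be a power of two.

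**Totals.** The expected number of trials is at most $2T=O(1+\sqrt\beta)$. Let $k'=s$ in case (a) and $k'=k$ in case (c). A trial makes $O(k'b^2)$ queries. It stores $O(k'b)$ answers at a time, each of $O(sb)$ bits. The points $x_{t-1},y_t,z_{t-1}$ and the index take $O(nb)$ bits.

The total memory is thus $O(nb+k'sb^2)$ bits. Substituting the parameters gives all three cases. ∎

## B Evaluation

We prove Proposition 5. By rescaling, it suffices to treat $R=1$ and one value of $\Lambda$.

**A one-sided smooth maximum.** Define $\psi$ by $\psi(0)=0$ and

$$\psi'(t)=\begin{cases}1,&t\ge0,\\ (1+t^2)^{-1/2}e^{-t^2/N^2},&t<0.\end{cases}$$

Then $\psi$ is convex and $C^2$, with $t\le\psi(t)\le\max\{t,0\}$ and $\psi\ge-(2+\ln N)$. For $t<0$,

$$\psi''(t)\le\frac{e^{-t^2/N^2}}{1+t^2}+\frac2{N^2}.$$

Treating $|t|\le N$ and $|t|>N$ separately gives

$$\psi''\le3\big((\psi')^2+N^{-2}\big). \tag{12}$$

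Let $\gamma=1/\big(2N^{3/2}(3+\ln N)\big)$, and put $\operatorname{smax}(v,w)=w+\gamma\psi((v-w)/\gamma)$. This function is convex and nondecreasing in each argument. It equals $v$ when $v\ge w$, and

$$\max\{v,\ w-\gamma(2+\ln N)\}\le\operatorname{smax}(v,w)\le\max\{v,w\}. \tag{13}$$

**The function.** For orthonormal $v_1,\dots,v_N$, put $h_0=-1/\sqrt N$ and $h_i(x)=\langle v_i,x\rangle-i\gamma$. Define

$$f_N=h_N,\qquad f_i=\operatorname{smax}(h_i,f_{i+1})\quad(0\le i<N),\qquad f=f_0 .$$

Then $f$ is convex and $C^2$. By (13), $f\ge h_0$, with equality at the unit vector $-N^{-1/2}\sum_iv_i$. If $\langle v_N,x\rangle=0$, then (13) also gives

$$f(x)\ge-N\gamma(3+\ln N)=\min f+\frac1{2\sqrt N}. \tag{14}$$

**The spectrum.** Fix $x$. Let $t_i=(h_i-f_{i+1})/\gamma$ and $p_i=\psi'(t_i)$, and set $u_0=1$ and $u_{i+1}=u_i(1-p_i)$. The chain rule gives

$$\nabla^2f=\frac1\gamma\sum_{i=0}^{N-1}u_i\,\psi''(t_i)\,w_iw_i^T,\qquad w_i=\nabla h_i-\nabla f_{i+1}.$$

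So the rank is at most $N$. Since $\nabla f_{i+1}$ is a convex combination of $v_{i+1},\dots,v_N$, we have $\|w_i\|^2\le2$.

Let $\zeta_1\ge\dots\ge\zeta_N$ be the norms of the rank-one terms. By (12) and the inequality $p_i\sqrt{u_i}\le2(\sqrt{u_i}-\sqrt{u_{i+1}})$,

$$\sum_j\sqrt{\zeta_j}\le\sqrt{6/\gamma}\,\sum_{i=0}^{N-1}\sqrt{u_i}\,(p_i+1/N)\le\sqrt\Lambda,\qquad\text{where }\Lambda=54/\gamma .$$

Removing the $k$ largest terms and applying Weyl's inequality gives

$$\sum_{j>k}\lambda_j(x)\le\sum_{j>k}\zeta_j\le\sqrt{\zeta_{k+1}}\sqrt\Lambda\le\frac\Lambda{k+1}.$$

The same bound at $\lfloor k/2\rfloor$ gives $\lambda_{k+1}(x)\le4\Lambda/(k+1)^2$.

**The resisting oracle.** We may assume that the method makes exactly $N-1$ queries $x_1,\dots,x_{N-1}$, and we call its output $x_N$. After seeing $x_t$, choose $v_t$ orthogonal to $x_1,\dots,x_t$ and to the earlier $v_i$. This is possible because $n\ge2N$.

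For $i\ge t$, we then have $h_i(x_t)=-i\gamma$. For $t<N$, (13) gives $f_{t+1}(x_t)<h_t(x_t)$, so $f_t=h_t$ near $x_t$. The value, gradient and Hessian at $x_t$ therefore depend only on $v_1,\dots,v_t$, and all answers are consistent with the final function.

Since $\langle v_N,x_N\rangle=0$, (14) shows that the error is at least

$$\frac1{2\sqrt N}=\frac{\Lambda}{216N^2(3+\ln N)} .\qquad∎$$
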